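# A Short Proof of Consistency of the Penalty Function Method in Partially Linear Model Selection, under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dong, Gao and Tong (2007) choose the regressors and the bandwidth of a partially linear time series model by minimizing a penalized leave-one-out residual sum of squares. Their main theorem says that the chosen subsets are consistent and that the chosen bandwidth is asymptotically optimal. We show by counterexample that the theorem is false as printed. We then prove both of its conclusions under corrected hypotheses, for geometrically $\alpha$-mixing data with martingale difference errors. The corrections concern the identification of the true model, the tuning parameters, the boundary and tails of the design, a nonvanishing bias, and the growth of the penalty. The proof rests on one concentration lemma for sums in a Hilbert space, which is derived from two classical inequalities.

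**Key words and phrases:** Bandwidth selection, cross-validation, model selection, partially linear model, strong mixing.

## 1. Introduction

Regressors are commonly chosen by minimizing a measure of fit plus a penalty for size. For linear models, Zheng and Loh (1995, 1997) proved consistency for a broad class of penalties. For nonparametric models, leave-one-out cross-validation is consistent without a penalty (Cheng and Tong (1992), Vieu (1994) and Yao and Tong (1994)). It also finds an asymptotically optimal bandwidth (Härdle and Marron (1985); for mixing data, Härdle and Vieu (1992) and Xia and Li (2002)).

Dong, Gao and Tong (2007), hereafter DGT, combined the two methods for the model

$$Y_t=U_t^\tau\beta+\phi(X_t)+e_t,\qquad t=1,\dots,T,\tag{1.1}$$

with $U_t\in\mathbb R^p$ and $X_t\in\mathbb R^q$. Their Theorem 2.1 asserts that the true subsets $(A_*,D_*)$ are selected with probability tending to one, and that the selected bandwidth is equivalent to $c_*T^{-1/(4+|D_*|)}$. The difficulty lies in their Lemmas A.1–A.3, which expand the residual sum of squares. These are justified by analogy with results of Gao and Tong (2002, 2004) and Gao and Yee (2000). The method also appears in Gao (2007, Section 4.3). We know of no earlier self-contained proof.

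The theorem cannot be proved exactly as printed, because it fails even for independent data. For example, when $|D_*|\ge5$, a logarithmic penalty can let a superfluous linear regressor into the model. We therefore keep both conclusions and correct the hypotheses. Remark 2.1 lists the changes.

We treat DGT's own criterion when the design has compact convex support and the regression functions are flat at its boundary. For other designs, subject to a tail condition, we treat the criterion trimmed by the weight function of their Assumption A.3.

Three observations keep the proof short.

1. The squared error of the smoother and the cross-validation cross term are both inner products of sums in a Hilbert space. One lemma handles both, as well as every linear sum that we need.
2. The smoother is almost constant on cells slightly smaller than the bandwidth. This disposes of its random denominator and turns sample averages into integrals.
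3. The remaining expectations are summable series over time lags, whose limits follow by dominated convergence.

No joint densities, couplings or moment calculations for $U$-statistics are needed.

Several ingredients are borrowed. The final comparison of models follows DGT and Zheng and Loh. Splitting cross-validation into a squared error and a cross term, and using high moments on a grid of bandwidths, are as in Härdle and Marron (1985). Dependent $V$-statistics are treated through Hilbert spaces by Dehling, Sharipov and Wendler (2015), and through Fourier inversion by Shen, Han and Witten (2019). The cell argument resembles one in Dudley (1969). The product of two biases behind our first counterexample is familiar from Robinson (1988) and Speckman (1988).

Section 2 states the theorem and Section 3 gives the counterexamples. The regularity conditions and the proof are in the Appendix.

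## 2. The Penalty Function Method and Its Consistency

Throughout, $A\subseteq A_p=\{1,\dots,p\}$ and $D\subseteq D_q=\{1,\dots,q\}$ are nonempty, and $U_{tA}$ and $X_{tD}$ are the corresponding subvectors. The vector $X_{tD}$ has range $\mathcal X_D$ and density $f_D$. Let $w$ be a weight function with compact support $S_w$, let $S_D$ be the projection of $S_w$ on the coordinates in $D$, and put $w_t=w(X_t)$.

For a kernel $K_D$ and a bandwidth $h$, the leave-one-out smoothing matrix $W$ has $W_{tt}=0$ and

$$W_{ts}=\frac{K_D((X_{tD}-X_{sD})/h)}{\sum_{l\ne t}K_D((X_{tD}-X_{lD})/h)},\qquad s\neq t.$$

Write $\langle y,y'\rangle_T=T^{-1}\sum_tw_ty_ty_t'$, with seminorm $\|\cdot\|_T$. Stacking the observations, define

$$RSS(A,D;h)=T\min_\gamma\|(I-W)(Y-U_A\gamma)\|_T^2,$$

$$(\hat A,\hat D,\hat h)=\arg\min_{A,\,D,\,h\in H_{TD}}\{RSS(A,D;h)+\Lambda_T(A,D)\hat\sigma^2\}.\tag{2.1}$$

When $w_t\equiv1$, these are (2.7) and (2.10) of DGT.

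Let $V_t=U_t-E[U_t|X_t]$ and $\eta_t(D)=U_t-E[U_t|X_{tD}]$.

**Assumption 2.1.** (i) The matrix $E[w_tV_tV_t^\tau]$ is positive definite.

(ii) There are sets $A_*$ and $D_*$ with the following properties. A set $A$ contains the support of $\beta$ if and only if $A\supseteq A_*$. The variable $\phi(X_t)$ is a function of $X_{tD_*}$. On $\{w_t>0\}$, it is almost surely a function of $X_{tD}$ only if $D\supseteq D_*$.

Put $d_*=|D_*|$. For $D\supseteq D_*$, regard $\phi$ as a function of the coordinates in $D$, and define

$$\ell_D(x)=\int u^\tau\Big\{\tfrac12\nabla^2\phi(x)+\frac{\nabla\phi(x)\nabla f_D(x)^\tau}{f_D(x)}\Big\}u\,K_D(u)\,du.$$

The variance constant, the bias constant and the optimal bandwidth are

$$\nu_D=E\Big[\frac{w_t}{f_D(X_{tD})}\Big]\int K_D^2,\qquad c_2(A)=\min_\gamma E\big[w_t\{\ell_{D_*}(X_{tD_*})+\eta_{tA}(D_*)^\tau\gamma\}^2\big],$$

$$h_*=c_*T^{-1/(4+d_*)},\qquad c_*=\Big\{\frac{d_*\sigma^2\nu_{D_*}}{4c_2(A_*)}\Big\}^{1/(4+d_*)},$$

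where $\sigma^2=Ee_t^2$. Lemma A.3 shows that $c_2(A)>0$.

**Assumption 2.2.** (i) Each $H_{TD}=[h_{\min},h_{\max}]$ satisfies $h_{\max}\to0$ and $Th_{\min}^{|D|}\ge T^\delta$ for some $\delta>0$. For large $T$, $h_*\in H_{TD_*}$.

(ii) The estimate $\hat\sigma^2=RSS(A_p,D_q;h_0)/(T-p)$ is computed once, at some $h_0\in H_{TD_q}$.

(iii) $\Lambda_T(A,D)\to\infty$ and $\Lambda_T(A,D)/T\to0$. For distinct pairs with $A\subseteq A'$ and $D\subseteq D'$, we have $\limsup\Lambda_T(A,D)/\Lambda_T(A',D')<1$.

**Assumption 2.3.** (i) One of the following holds.

* **(U) Untrimmed criterion.** The set $S_w$ is convex and is the range of $X_t$, $w=1$ on $S_w$, and each $K_D(0)>0$. The first derivatives of $E[Y_t|X_{tD_*}=x]$ and $E[U_t|X_{tD_*}=x]$ vanish on the boundary of $S_{D_*}$.
* **(T) Trimmed criterion.** Each $S_D$ lies in the interior of $\mathcal X_D$, each function $f_D(x)E[1+Y_t^2|X_{tD}=x]$ is bounded, and $Y_t$ has all moments.

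(ii) $E[w_t\ell_D(X_{tD})^2]>0$ for every $D\supseteq D_*$.

(iii) $\Lambda_T(A,D_*)/T^\kappa\to\infty$ for every $A\supsetneq A_*$, where

$$\kappa=\frac{d_*-4}{d_*+4}\quad\text{if }E[w_t\eta_t(D_*)|X_{tD_*}]=0,\qquad \kappa=\frac{d_*}{d_*+4}\quad\text{otherwise}.$$

The first value of $\kappa$ always applies to the untrimmed criterion. It also applies whenever $E[U_t|X_t]$ depends only on $X_{tD_*}$. In these cases (iii) is no restriction for $d_*\le4$, and the penalty may diverge arbitrarily slowly.

**Remark 2.1.** The hypotheses differ from those of DGT as follows.

(i) Assumption 2.1 replaces their Assumptions 2.1 and 2.2, and is imposed where $w>0$. It defines $D_*$ through $\phi$, whereas they use $E[Y_t|X_t]$ and $E[U_t^\tau\beta|X_t]$. Example 3.4 explains the change.

(ii) Assumption 2.2 specifies the endpoints of $H_{TD}$, which DGT only call suitable. It holds $\hat\sigma^2$ fixed during the minimization, as their proof does. It has $\limsup$ in place of their $\liminf$, which would allow all models the same penalty for infinitely many $T$.

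(iii) Assumption 2.3 is additional, although their Lemma A.1 presupposes a squared bias of exact order $h^4$. Examples 3.1–3.3 show that none of its three parts can simply be deleted. We do not claim that (U), (T) or the bandwidth range are the weakest possible conditions. In particular, we prove nothing about the untrimmed criterion when $X_t$ is unbounded.

(iv) Our Assumptions A.1–A.4 are theirs, with A.4 weakened. We do not use their Assumptions 2.3 and A.5.

**Theorem 2.1.** *Under Assumptions 2.1–2.3 and A.1–A.4, as $T\to\infty$,*

$$P(\hat A=A_*,\ \hat D=D_*)\to1\qquad\text{and}\qquad \hat h/h_*\to_P1 .$$

## 3. Some Counterexamples

In each example the observations are independent and $X_t$ is uniform on $[0,1]^q$. The vector $(e_t,V_t)$ is standard normal and independent of $X_t$, and

$$Y_t=U_{t1}+\phi(X_t)+e_t.$$

The kernels are Gaussian and $H_{TD}=[T^{-1/(|D|+1)},T^{-1/(|D|+8)}]$. Unless stated otherwise, $U_{t1}=V_{t1}$, $w_t\equiv1$ and $\Lambda_T(A,D)=(|A|+|D|)\log T$.

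The printed assumptions of DGT hold in every case. Their definition gives $(A_*,D_*)=(\{1\},D_q)$, so their Assumption 2.3 is void. Their Assumption A.5 follows from the law of large numbers, and the others are immediate. We use the notation of the Appendix, together with Lemma A.2 and (A.11), whose proofs need neither the boundary derivative condition nor Assumption 2.3(ii)–(iii).

**Example 3.1 (a penalty that is too small).** Let $p=2$, $q=d\ge5$, $\phi(x)=\prod_j\sin^2(\pi x_j)$ and $U_{t2}=\phi(X_t)+V_{t2}$. All our assumptions hold except 2.3(iii).

Take $D=D_q$, $Z=\phi+e$ and $h\asymp T^{-1/(4+d)}$. By Lemma A.3, the squared bias $B$ of $Z$ is of order $T^{-4/(4+d)}$, which is much larger than $T^{-1/2}$. Apply Lemma A.2(iii) to $Z+U_j$ and to $Z-U_j$, and subtract. The scores in (A.10) are then

$$\chi_1=\langle e,V_{\cdot1}\rangle_T+o_P(B)=o_P(B),\qquad \chi_2=\langle e,V_{\cdot2}\rangle_T+B+o_P(B)=B+o_P(B).$$

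So adding the superfluous regressor $U_{t2}$ lowers $RSS$ by an amount of exact order $TB^2\asymp T^{(d-4)/(d+4)}$, uniformly over such $h$. This exceeds the extra penalty, and the two conclusions of the theorem cannot both hold.

The same happens for every penalty that is $o(T^{(d-4)/(d+4)})$, so this exponent is sharp. It also happens if the criterion is trimmed to a smaller cube, or if $\hat\sigma^2$ is recomputed at each $h$.

**Example 3.2 (boundary bias).** Let $p=q=1$ and $\phi(x)=x+\sin^2(\pi x)$. Integrating the linear part directly gives

$$b(x)=h\{K(x/h)-K((1-x)/h)\}/f_h(x)+O(h^2),$$

so $B\asymp h^3$. Since $w_t\equiv1$, we have $B_A=B$ in (A.11). Hence $\hat h$ has exact order $T^{-1/4}$ rather than $T^{-1/5}$.

**Example 3.3 (vanishing bias).** Let $p=q=1$. Take $\phi=0$, or take $\phi(x)=x$ with $w$ the indicator of $[1/4,3/4]$. Then $B=o(h^4)$. By (A.11), any bandwidth of order $T^{-1/5}$ is improved by doubling it, so no constant $c_*$ exists.

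**Example 3.4 (the definition of $D_*$).** Let $p=1$, $q=2$, $U_{t1}=X_{t2}+V_{t1}$ and $\phi(x)=\sin^2(\pi x_1)$. Here $E[Y_t|X_t]$ involves both coordinates, so DGT's set is $\{1,2\}$. Our assumptions hold with $D_*=\{1\}$, and Theorem 2.1 gives $P(\hat D=\{1\})\to1$.

## Appendix

Positive constants $c$ and $C$ may change from line to line. Put $\zeta_t=(Y_t,U_t,X_t)$ and $\Omega_t=\sigma(\zeta_1,\dots,\zeta_{t-1},U_t,X_t)$.

**Assumption A.1.** The process $\{\zeta_t\}$ is strictly stationary and $\alpha$-mixing, with $\alpha(k)\le Ce^{-ck}$. Also $E[e_t|\Omega_t]=0$ and $E[e_t^2|\Omega_t]=\sigma^2\in(0,\infty)$. (DGT omit $(U_1,X_1)$ from $\Omega_t$. By stationarity this makes no difference.)

**Assumption A.2.** Each $K_D$ is a symmetric Lipschitz probability density with a finite second moment and an integrable Fourier transform.

**Assumption A.3.** We have $0<w\le C$ on the compact set $S_w$, and $w=0$ elsewhere. The functions $f_D(x)$, $E[Y_t|X_{tD}=x]$ and $E[U_t|X_{tD}=x]$ have two continuous derivatives on $\mathcal X_D$, and $c\le f_D\le C$ on $S_D$.

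**Assumption A.4.** For every $l\geq1$, $\sup_xE[\,|e_t|^l+\|U_t\|^l\,|X_t=x]<\infty$.

We quote two inequalities for random elements of a separable real Hilbert space, writing $\|y\|_l=(E\|y\|^l)^{1/l}$. First, martingale differences $y_j$ with respect to a filtration $(\mathcal G_j)$ satisfy, for $l\ge2$,

$$\Big\|\sum_jy_j\Big\|_l\le C_l\Big\|\Big(\sum_jE[\|y_j\|^2|\mathcal G_{j-1}]\Big)^{1/2}\Big\|_l+C_l\Big\|\max_j\|y_j\|\Big\|_l\tag{A.1}$$

(Burkholder (1973); Pinelis (1994, Theorem 4.1)). Second, if $y$ is a function of $(\zeta_s)_{s\le t}$ and $y'$ is a centred function of $(\zeta_s)_{s\ge t+k}$, then

$$|E\langle y,y'\rangle|\le C\alpha(k)^{1/2}\|y\|_4\|y'\|_4\tag{A.2}$$

(Dehling and Philipp (1982, Lemma 2.2)).

For nonrandom $z>0$, write $y\prec z$, or $y=O_\prec(z)$, if $\|y\|_l\le C_{l,c}T^cz$ for all $l\ge1$ and $c>0$, uniformly in any other parameters. This is a moment version of the notation of Erdős, Knowles and Yau (2013). Such bounds can be added and multiplied. They also pass to maxima of polynomially many variables, because a maximum of $N$ variables costs a factor $N^{1/l}$.

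**Lemma A.1.** *Let $a_t=a(\zeta_t)$ and $a'_t=a'(\zeta_t)$ be centred and Hilbert-valued. They may depend on $T$, but each moment of their norms is bounded. Suppose that, for some $\lambda\ge1/T$,*

$$E\langle a_t,u\rangle^2+E\langle a_t',u\rangle^2\le C\lambda\|u\|^2\quad\text{for all }u.$$

*(i) For every nonrandom unit vector $u$, $\ \sum_t\langle a_t,u\rangle\prec\sqrt{T\lambda}$.*

*(ii) The numbers $\rho_k=E\langle a_t,a'_{t+k}\rangle$ satisfy $|\rho_k|\le Ce^{-c|k|}$, and*

$$\frac1T\sum_{s,t}\langle a_t,a'_s\rangle=\sum_{|k|<T}\Big(1-\frac{|k|}T\Big)\rho_k+O_\prec(\sqrt\lambda).$$

*The same holds with the terms $s=t$ and $k=0$ omitted.*

**Proof.** Let $E_t$ denote expectation given $\zeta_1,\dots,\zeta_t$, with $E_t=E$ for $t\le0$. Let $L=\lceil\log^2T\rceil$. Call a variable negligible if it is $\prec T^{-k}$ for every $k$.

If $y\prec1$ is a centred function of $(\zeta_s)_{s\ge t}$, then $E_{t-L}y$ is negligible. Indeed, (A.2) applies to $E\|E_{t-L}y\|^2=E\langle E_{t-L}y,y\rangle$, and higher moments follow by the Cauchy–Schwarz inequality.

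Next, for an adapted sequence $y_t\prec1$, a lag $L'\in\{L,2L\}$ and $n\le T$,

$$E_{t-L'}y_t\text{ negligible and }E_{t-L'}\|y_t\|^2\prec\lambda\quad\Longrightarrow\quad\sum_{t\le n}y_t\prec\sqrt{T\lambda}.\tag{A.3}$$

To see this, apply (A.1) to $y_t-E_{t-L'}y_t$ along each residue class modulo $L'$.

For $y_t=\langle a_t,u\rangle$, both $E_{t-L}y_t$ and $E_{t-L}y_t^2-Ey_t^2$ are negligible. So (A.3) gives (i). With $\lambda=1$, it also gives $Q_n:=\sum_{t\le n}a_t\prec\sqrt T$.

In (ii), the bound on $\rho_k$ is (A.2), and the sum over $k$ is the mean of the left side. By polarization, it remains to show that $\|Q_T\|^2-E\|Q_T\|^2\prec T\sqrt\lambda$. Write

$$\|Q_T\|^2=\sum_t\Big\{\|a_t\|^2+2\sum_{t-L<s<t}\langle a_s,a_t\rangle\Big\}+2\sqrt T\sum_ty_t,\qquad y_t=\frac{\langle Q_{t-L},a_t\rangle}{\sqrt T}.$$

By (A.3) with lag $2L$, the first sum differs from its mean by $O_\prec(\sqrt T)$, and $\sqrt T\le T\sqrt\lambda$. The same is true of its diagonal terms alone.

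In the second sum, $E_{t-L}y_t$ is negligible. So is $E_{t-L}(a_t\otimes a_t)-E(a_t\otimes a_t)$, in the Hilbert–Schmidt norm. Up to a negligible term, therefore,

$$E_{t-L}y_t^2\le C\lambda\|Q_{t-L}\|^2/T\prec\lambda.$$

Now (A.3) bounds the second term of the decomposition, and hence its mean, by $O_\prec(T\sqrt\lambda)$. ∎

Fix $D$ and drop it from $K_D$, $f_D$, $S_D$ and $\eta_t(D)$. Put $d=|D|$, $x_t=X_{tD}$ and $K_h(x)=h^{-d}K(x/h)$. Let $\mu(dx)=E[w_t|x_t=x]f(x)\,dx$, a measure on $S$ with bounded density. For a fixed linear combination $Z_t$ of $Y_t,U_{t1},\dots,U_{tp}$, define

$$m(x)=E[Z_t|x_t=x],\qquad f_h(x)=EK_h(x_t-x),\qquad m_h(x)=\frac{E[K_h(x_t-x)Z_t]}{f_h(x)},$$

$$b=m_h-m,\qquad B=\int b^2d\mu,\qquad v^2=\frac1{Th^d},\qquad r^2=v^2+h^4+B.$$

The error of the smoother is $g_t=(WZ)_t-m(x_t)$.

Let $M_t=1+|Y_t|+\|U_t\|$. For all $l$ and all small $h$,

$$EM_t^l<\infty,\quad f(x)E[M_t^2|x_t=x]\le C,\quad w_tE[M_t^2|X_t]\le Cw_t,\quad \inf_Sf_h\ge c.\tag{A.4}$$

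The first three bounds follow from Assumptions 2.3(i) and A.4, since $\phi$ is bounded on $S_w$. Under (T), the last holds because $f_h\to f$ uniformly on $S$. Under (U), it holds because $K\ge c$ near $0$, and the convex body $S$ contains a fixed fraction of every small ball centred in it.

By (A.4), $m_h$ and $b$ are bounded on $S$. Since $f$ and $mf$ are bounded, $f_h\to f$ and $m_h\to m$ at each point of $S$ interior to $\mathcal X_D$, hence $\mu$-almost everywhere. In particular $B\to0$ as $h\to0$.

**Lemma A.2.** *Assume A.1–A.4, the bounds (A.4), and the conditions on $h_{\min}$ and $h_{\max}$ in Assumption 2.2(i). Let $\xi_t=\xi(\zeta_t)$ satisfy $|\xi_t|\le CM_t$ when $w_t>0$. Then, uniformly in $h\in H_{TD}$:*

*(i) $\|g\|_T^2=O_P(r^2)$ and $\langle\xi,g\rangle_T=E[w_t\xi_tb(x_t)]+o_P(v+h^2)$.*

*(ii) If $E[w_t\xi_t|x_t]=0$, then $\langle\xi,g\rangle_T=O_P(r^2)$.*

*(iii) If $\varepsilon_t=Z_t-m(x_t)$ has $E[\varepsilon_t|\Omega_t]=0$ and constant $E[\varepsilon_t^2|\Omega_t]=\sigma_\varepsilon^2$, then*

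$$\|(I-W)Z\|_T^2=\|\varepsilon\|_T^2+B+\sigma_\varepsilon^2\nu_Dv^2+o_P(r^2).$$

**Proof.** Until Step 5, $h$ ranges over a subset of $H_{TD}$ of polynomial size. A relative error $O_\prec(T^{-c})$ is then uniformly $o_P(1)$. We use repeatedly that $v\le T^{-\delta/2}$ and $T^{-1/2}\le T^{-c}(v+h^2)$. Only indices $t$ with $w_t>0$ matter in $g_t$.

*Step 1: linearization.* Let

$$F(x)=T^{-1}\sum_s\{K_h(x_s-x)Z_s-E[K_h(x_s-x)Z_s]\},$$

and let $F_0$ be the same average with $Z_s$ replaced by $1$. Put $\theta=v^{1/(2d)}$. Both fields satisfy, for $x,y\in S$,

$$\sup_x|F(x)|\prec v,\qquad\sup_{\|x-y\|\le\theta h}|F(x)-F(y)|\prec\theta^{1/2}v.\tag{A.5}$$

At fixed points, this is Lemma A.1(i) applied to $h^d$ times the summands. By (A.4) we may take $\lambda=h^d$ for the first bound. For the second we may take $\lambda=\theta h^d$, since $\int\{K(u+z)-K(u)\}^2du\le C\|z\|$. The Lipschitz constants of the fields are $\prec h^{-d-1}$, so a polynomial grid gives the suprema.

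Define the centred functions

$$\psi_s(x)=\frac{K_h(x_s-x)\{Z_s-m_h(x)\}}{f_h(x)},\qquad\bar\psi=\frac1T\sum_s\psi_s=\frac{F-m_hF_0}{f_h},$$

and put $\psi^-_t=T^{-1}\sum_{s\ne t}\psi_s(x_t)=\bar\psi(x_t)+O_\prec(v^2)$. We have the exact identity

$$g_t=b(x_t)+\frac{\psi_t^-}{1+\{F_0(x_t)-K(0)v^2\}/f_h(x_t)}.$$

By (A.5), all these denominators exceed $1/2$ with probability tending to one. On that event,

$$g_t=b(x_t)+\psi_t^--\frac{\bar\psi F_0}{f_h}(x_t)+O_\prec(v^3)=b(x_t)+\bar\psi(x_t)+O_\prec(v^2).\tag{A.6}$$

*Step 2: from averages to integrals.* Let $G$ be a product of $j\in\{1,2\}$ factors, each equal to $F$ or $F_0$. Let the real variable $a_t=a(\zeta_t)$ have bounded moments, vanish when $x_t\notin S$, and satisfy $Ea_t^2\le Cz^2$ for some $z\ge v$. We claim that

$$\frac1T\sum_ta_tG(x_t)-\int E[a_t|x_t=x]\,G(x)f(x)\,dx\prec\theta^{1/2}zv^j.\tag{A.7}$$

Partition $S$ into $N\le C(\theta h)^{-d}=CTv^{3/2}$ cells $J$ of diameter at most $\theta h$. On each cell, replace $G$ by its value at one fixed point. By (A.5) this costs $O_\prec(\theta^{1/2}zv^j)$, because Lemma A.1(i) gives $T^{-1}\sum|a_t|\prec z$.

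What remains is at most $\sup_S|G|\prec v^j$ times

$$\sum_J\Big|\frac1T\sum_t\big(a_t1_{\{x_t\in J\}}-E[a_t1_{\{x_t\in J\}}]\big)\Big|\prec\sum_J\Big(\frac{E[a_t^21_{\{x_t\in J\}}]+1/T}{T}\Big)^{1/2},$$

again by Lemma A.1(i). By the Cauchy–Schwarz inequality, the last sum is at most

$$C(N/T)^{1/2}(z^2+N/T)^{1/2}\le Cv^{1/2}z\le C\theta^{1/2}z.$$

This proves (A.7).

*Step 3: two inner products.* Regard $h^{d/2}\psi_s$ as an element of $L^2(\mu)$. Since $|\psi_s(x)|\le CM_sK_h(x_s-x)$, its norm is at most $CM_s$. The Cauchy–Schwarz inequality and (A.4) give

$$E\langle\psi_s,u\rangle_\mu^2\le C\int E[M_s^2K_h(x_s-x)]\,u(x)^2\mu(dx)\le C\|u\|_\mu^2.$$

Thus Lemma A.1 applies with $\lambda=h^d$. Its part (i) gives $\langle u,\bar\psi\rangle_\mu\prec T^{-1/2}\|u\|_\mu$ for nonrandom $u$. Also, by part (i) with $\lambda=r^2$, both $\|b\|_T^2$ and $\langle\xi,b\rangle_T$ are within $O_\prec(rT^{-1/2})$ of their means.

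Combine these facts with (A.6) and (A.7), absorbing the bounded factors $m_h$ and $1/f_h$ into $a_t$. Take $z=r$ for the term $\langle b,\bar\psi\rangle_T$, and $z=1$ otherwise. We obtain

$$\|g\|_T^2=B+\|\bar\psi\|_\mu^2+o_P(r^2),\qquad\|\bar\psi\|_\mu^2=\frac{v^2}T\sum_{s,t}\langle h^{d/2}\psi_t,h^{d/2}\psi_s\rangle_\mu.\tag{A.8}$$

With the bounded function $u(x)=E[w_t\xi_t|x_t=x]/E[w_t|x_t=x]$, we also obtain

$$\langle\xi,g\rangle_T=E[w_t\xi_tb(x_t)]+\langle u,\bar\psi\rangle_\mu+O_\prec(T^{-1/2}+\theta^{1/2}v).$$

Lemma A.1 now gives (i).

Suppose next that $E[w_t\xi_t|x_t]=0$. Then $\langle\xi,b\rangle_T$ has mean zero, and the integral in (A.7) vanishes for $\langle\xi,\bar\psi F_0/f_h\rangle_T$. Hence (A.6) gives $\langle\xi,g\rangle_T=\langle\xi,\psi^-\rangle_T+o_P(r^2)$.

Write $K(u)=\int e^{i\omega^\tau u}\hat K(\omega)\,d\omega$, where $\hat K$ is real, bounded and integrable. View $L^2(|\hat K|d\omega;\mathbb C^2)$ as a real Hilbert space, and put

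$$a_t(\omega)=\operatorname{sgn}\hat K(\omega)\,e^{i\omega^\tau x_t/h}\,\frac{w_t\xi_t}{f_h(x_t)}\,\big(1,-m_h(x_t)\big),$$

$$a_s'(\omega)=e^{i\omega^\tau x_s/h}(Z_s,1)-E\big[e^{i\omega^\tau x_s/h}(Z_s,1)\big].$$

Both are centred and have bounded moments. We have $\langle a_t,a_s'\rangle=h^dw_t\xi_t\psi_s(x_t)$; the subtracted mean contributes nothing, because $E\psi_s(x)=0$ for each $x$. Therefore

$$\langle\xi,g\rangle_T=\frac{v^2}T\sum_{s\ne t}\langle a_t,a_s'\rangle+o_P(r^2).\tag{A.9}$$

By (A.4) and Plancherel's theorem,

$$E\langle a_t,u\rangle^2\le C\int\Big\|\int e^{-i\omega^\tau x/h}u(\omega)\hat K(\omega)\,d\omega\Big\|^2dx\le Ch^d\|u\|^2.$$

The same bound holds for $a'_s$, with $|\hat K|$ in place of $\hat K$. So Lemma A.1(ii) applies with $\lambda=h^d$, and gives (ii). In both (A.8) and (A.9), its error term is

$$O_\prec(v^2h^{d/2})=O_\prec(vT^{-1/2})=o_P(r^2).$$

*Step 4: limits at each lag.* For (iii), note that $(I-W)Z=\varepsilon-g$, and take $\xi=\varepsilon$. Since $|\rho_k|\le Ce^{-c|k|}$, it suffices to find the limit of each $\rho_k$ in (A.8) and (A.9) as $h\to0$. Split $\psi_s$ according to

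$$Z_s-m_h(x)=\varepsilon_s+\{m(x_s)-m_h(x)\}.$$

In (A.8), the second part of $h^{d/2}\psi_s$ has mean squared norm

$$\iint K(u)^2\{m(x+hu)-m_h(x)\}^2\frac{f(x+hu)}{f_h(x)^2}\,du\,\mu(dx).$$

This tends to $0$ by dominated convergence, since $f$ and $m^2f$ are bounded. The first parts are orthogonal for different $s$, by the martingale property, and their mean squared norm tends to $\sigma_\varepsilon^2\nu_D$. Hence $\|\bar\psi\|_\mu^2=\sigma_\varepsilon^2\nu_Dv^2+o_P(r^2)$.

In (A.9), the term containing $\varepsilon_t\varepsilon_s$ has mean zero, by conditioning on $\Omega_{\max(s,t)}$. Thus

$$\rho_{s-t}=E\Big[w_t\varepsilon_t\,K\Big(\frac{x_s-x_t}h\Big)\frac{m(x_s)-m_h(x_t)}{f_h(x_t)}\Big].$$

The kernel is bounded and vanishes at infinity. Indeed, $K\ge K(u)/2$ on a ball about $u$ of radius $cK(u)$, so $K(u)^{d+1}(1+\|u\|^2)\le C$.

Where $x_s\ne x_t$, the kernel factor in $\rho_{s-t}$ therefore tends to zero. Where $x_s=x_t$, the last factor tends to zero almost surely. The integrand is dominated by $CM_t(1+|m(x_s)|)$, so $\rho_{s-t}\to0$. Hence $\langle\varepsilon,g\rangle_T=o_P(r^2)$, which gives (iii).

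*Step 5: all bandwidths.* The Lipschitz property and the decay of $K$ give

$$|K(x/h)-K(x/h')|\le C\min\big\{\|x\|\,|1/h-1/h'|,\ \|x\|^{-2/(d+1)}\big\}.$$

So there is a polynomial grid in which every $h\in H_{TD}$ has a neighbour $h'$ with $|h-h'|+\sup|K_h-K_{h'}|\le T^{-3}$. On the grid, the numerators of the smoothers are bounded and their denominators are bounded away from zero, with probability tending to one. Passing from $h'$ to $h$ thus changes $b$ and $g_t$ by $O_P(T^{-3})$, uniformly. This is harmless because $r^2\ge1/T$. ∎

For $D\supseteq D_*$ and $Z_t=Y_t-U_t^\tau\beta=\phi(X_t)+e_t$, put

$$B_A=\min_\gamma E[w_t\{b(x_t)+\eta_{tA}^\tau\gamma\}^2].$$

**Lemma A.3.** *Assume the conditions of Theorem 2.1, and let $h\to0$.*

*(i) If $D\supseteq D_*$ and $Z=\phi+e$, then eventually $B_A\ge cB$ and $B\ge ch^4$.*

*(ii) If $D=D_*$, then $B=O(h^4)$ for every $Z$, and $B_A/h^4\to c_2(A)>0$.*

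**Proof.** Set $f=0$ outside $\mathcal X_D$. By the symmetry of $K$,

$$f_h(x)b(x)=\int K(u)R(x,x+hu)\,du,$$

where $R(x,y)=\{m(y)-m(x)\}f(y)-f(x)\nabla m(x)^\tau(y-x)$.

If $x\in S$ is interior to $\mathcal X_D$, then $|R(x,y)|\le C_x\|y-x\|^2$. This follows from Taylor's theorem for $y$ near $x$, and from the boundedness of $f$ and $mf$ for other $y$. For $Z=\phi+e$, dominated convergence gives $b(x)/h^2\to\ell_D(x)$. Fatou's lemma and Assumption 2.3(ii) then give $B\ge ch^4$.

Since $\eta_t-V_t$ is a function of $X_t$, the minimizer $\gamma$ in $B_A$ satisfies $B_A\ge E[w_t(V_{tA}^\tau\gamma)^2]\ge c\|\gamma\|^2$. Hence $B\le2B_A+C\|\gamma\|^2\le CB_A$, which proves (i).

For $D=D_*$, the constants $C_x$ can be taken bounded on $S$. Under (T) this follows from compactness. Under (U), Taylor's theorem covers $y\in S$. If $y\notin S$, the segment from $x$ to $y$ meets the boundary, where $\nabla m=0$, so $\|\nabla m(x)\|\le C\|y-x\|$.

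Thus $|b|\le Ch^2$ on $S$ for every $Z$. For $Z=\phi+e$, it follows that $b/h^2\to\ell_{D_*}$ in $L^2(\mu)$. So $B_A/h^4\to c_2(A)$, and this limit is positive by (i). ∎

**Proof of Theorem 2.1.** There are finitely many pairs $(A,D)$, so we may eliminate them one at a time. All estimates are uniform in $h$, and all comparisons hold with probability tending to one.

*Incorrect models.* Apply Lemma A.2(i) to $Y$ and to each column $U_j$, and use the ergodic theorem. The Gram matrix of $(I-W)(Y,U)$ converges to the weighted second-moment matrix of $(Y_t-E[Y_t|x_t],\eta_t)$. In particular, the Gram matrix $\hat\Gamma$ of $(I-W)U_A$ tends to

$$E[w_t\eta_{tA}\eta_{tA}^\tau]\ge E[w_tV_{tA}V_{tA}^\tau]>0.$$

So $RSS$ is continuous in $h$, and the minimum in (2.1) is attained. Moreover, with $G_\gamma=Y_t-U_{tA}^\tau\gamma$,

$$\frac{RSS(A,D;h)}T\to_P\sigma^2Ew_t+\min_\gamma E\Big[w_t(V_t^\tau\beta-V_{tA}^\tau\gamma)^2+w_t\big(E[G_\gamma|X_t]-E[G_\gamma|x_t]\big)^2\Big].$$

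This minimum is attained. The first square has zero expectation only if $\gamma$, padded with zeros, equals $\beta$. In that case $E[G_\gamma|X_t]=\phi(X_t)$. By Assumption 2.1, the minimum is therefore zero exactly when $A\supseteq A_*$ and $D\supseteq D_*$.

It follows that $\hat\sigma^2\to_P\sigma^2Ew_t>0$. Since $\Lambda_T=o(T)$, only pairs with $A\supseteq A_*$ and $D\supseteq D_*$ can be selected.

*Expansion for correct models.* For such a pair, let $g$ and $r$ refer to $Z=\phi+e$, and let $g^{(j)}$ be the error of the smoother for $U_j$. Least squares gives

$$\frac{RSS(A,D;h)}T=\|e-g\|_T^2-\chi_A^\tau\hat\Gamma^{-1}\chi_A,\qquad\chi_j=\langle\eta_{\cdot j}-g^{(j)},\,e-g\rangle_T.\tag{A.10}$$

The martingale property gives $\langle\eta_{\cdot j},e\rangle_T=O_P(T^{-1/2})$. Lemma A.2(i) handles the other three terms of $\chi_j$, and gives

$$\chi_j=-E[w_t\eta_{tj}b(x_t)]+o_P(r)=O_P(r).$$

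So the quadratic form in (A.10) equals $B-B_A+o_P(r^2)$. By Lemma A.2(iii),

$$\frac{RSS(A,D;h)}T-\|e\|_T^2=\frac{\sigma^2\nu_D}{Th^{d}}+B_A+o_P(r^2).\tag{A.11}$$

By Lemma A.3(i), the remainder is of smaller order than the sum of the two leading terms.

*Superfluous nonparametric regressors.* The right side of (A.11) is at least $cT^{-4/(4+d)}$ for every $h$. At $(A_*,D_*,h_*)$ it is $O_P(T^{-4/(4+d_*)})$. A model with $D\supsetneq D_*$ thus has both a larger $RSS$ and a larger penalty. Hence $\hat D=D_*$.

*The bandwidth.* For $D=D_*$, Lemma A.3(ii) turns the right side of (A.11) into

$$\{1+o_P(1)\}\Big\{\frac{\sigma^2\nu_{D_*}}{Th^{d_*}}+c_2(A)h^4\Big\}.$$

Comparison with $h=h_*$ shows that any minimizer $\hat h_A$ of $RSS(A,D_*;\cdot)$ lies in $[ch_*,Ch_*]$. For $A=A_*$ and $h=yh_*$, the second factor equals $c_2(A_*)h_*^4(4y^{-d_*}/d_*+y^4)$. Its unique minimum is at $y=1$, so $\hat h_{A_*}/h_*\to_P1$.

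*Superfluous linear regressors.* Let $A\supsetneq A_*$ and $h=\hat h_A$. By Lemma A.3(ii), $r\asymp h_*^2$ for every $Z$. We already know that $\chi_j=O_P(h_*^2)$. If $E[w_t\eta_t|x_t]=0$, parts (i) and (ii) of Lemma A.2 improve this to $\chi_j=O_P(T^{-1/2}+h_*^4)$. In either case, (A.10) gives

$$RSS(A_*,D_*;h)-RSS(A,D_*;h)\le T\chi_A^\tau\hat\Gamma^{-1}\chi_A=O_P(1+T^\kappa)=o_P(\Lambda_T(A,D_*)).$$

By Assumption 2.2(iii), the penalty term of $A$ exceeds that of $A_*$ by at least $c\Lambda_T(A,D_*)$. So $A_*$ beats $A$ even at the bandwidth that is best for $A$. Therefore $\hat A=A_*$ and $\hat h=\hat h_{A_*}$ with probability tending to one. ∎

## References

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1**, 19-42.

Cheng, B. and Tong, H. (1992). On consistent nonparametric order determination and chaos. *J. Roy. Statist. Soc. Ser. B* **54**, 427-449.

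Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* **10**, 689-701.

Dehling, H., Sharipov, O. Sh. and Wendler, M. (2015). Bootstrap for dependent Hilbert space-valued random variables with application to von Mises statistics. *J. Multivariate Anal.* **133**, 200-215.

Dong, C., Gao, J. and Tong, H. (2007). Semiparametric penalty function method in partially linear model selection. *Statist. Sinica* **17**, 99-114.

Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* **40**, 40-50.

Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* **14**, 1837-1926.

Gao, J. (2007). *Nonlinear Time Series: Semiparametric and Nonparametric Methods*. Chapman & Hall/CRC.

Gao, J. and Tong, H. (2002). Nonparametric and semiparametric regression model selection. MPRA Paper 11987.

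Gao, J. and Tong, H. (2004). Semiparametric nonlinear time series model selection. *J. Roy. Statist. Soc. Ser. B* **66**, 321-336.

Gao, J. and Yee, T. (2000). Adaptive estimation in partially linear autoregressive models. *Canad. J. Statist.* **28**, 571-586.

Härdle, W. and Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.* **13**, 1465-1481.

Härdle, W. and Vieu, P. (1992). Kernel regression smoothing of time series. *J. Time Ser. Anal.* **13**, 209-232.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679-1706.

Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. *Econometrica* **56**, 931-954.

Shen, Y., Han, F. and Witten, D. (2019). Tail behavior of dependent V-statistics and its applications. arXiv:1902.02761.

Speckman, P. (1988). Kernel smoothing in partial linear models. *J. Roy. Statist. Soc. Ser. B* **50**, 413-436.

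Vieu, P. (1994). Choice of regressors in nonparametric estimation. *Comput. Statist. Data Anal.* **17**, 575-594.

Xia, Y. and Li, W. K. (2002). Asymptotic behavior of bandwidth selected by the cross-validation method for local polynomial fitting. *J. Multivariate Anal.* **83**, 265-287.

Yao, Q. and Tong, H. (1994). On subset selection in nonparametric stochastic regression. *Statist. Sinica* **4**, 51-70.

Zheng, X. and Loh, W. Y. (1995). Consistent variable selection in linear models. *J. Amer. Statist. Assoc.* **90**, 151-156.

Zheng, X. and Loh, W. Y. (1997). A consistent variable selection criterion for linear models with high-dimensional covariates. *Statist. Sinica* **7**, 311-325.
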